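# One Execution per Feature: Minimax Safeguards for Structured Policy Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model of action values can identify the difference between two routing policies from few executions, but the answer may be badly wrong when the model fails. We determine the exact worst-case cost of protecting such an estimate, for one frozen contrast over $N$ actions with $q$ features and fixed outcomes. The benchmark is an oracle that knows the best coefficients and corrects the model by importance sampling, with variance $\sigma^2$ per execution. We construct a random ordering of the actions, and reweightings of its prefixes, before any outcome is seen. At every budget $q<B\le N$, the estimate is exact when the model holds and unbiased on every table. Its variance is at most

$$\frac{N-B}{N-q-1}\cdot\frac{\sigma^2}{B-q}.$$

The weights keep the signs and the total absolute weight of the policy difference, and no conditioning assumption is needed. In the worst case over weights and feature maps, no adaptive, nonlinear or biased evaluator improves the displayed factor. A second design gives up exact unbiasedness and obtains Bernstein tails with the same additive cost $q$. The underlying theorem combines Carathéodory's theorem with Monte Carlo sampling and loses nothing in either. The bounds depend on the table's true residual, which the designs do not themselves estimate.

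## 1 The problem: what does it cost to distrust the feature map?

Two frozen routers $\pi$ and $\rho$ choose among finitely many actions. Executing action $a$ reveals a number $y_a$. With $\delta=\pi-\rho$, the target is

$$\Delta(y)=\sum_a\delta_ay_a .$$

We keep only the $N$ actions with $\delta_a\neq0$. Any signed vector $\delta$ is allowed below, so the value of a single policy is also covered.

COVER (Anonymous, 2027) attaches a feature vector $\phi_a\in\mathbb R^q$ to each action. A *certificate* is a vector $\lambda$ with

$$\sum_a\lambda_a\phi_a=g,\qquad g:=\sum_a\delta_a\phi_a. \tag{1}$$

If $y_a=\phi_a^\top\theta$, then $\lambda^\top y=\Delta(y)$, so only the support of $\lambda$ has to be executed.

On natural tasks the model can fail. COVER responds with extra check actions, whose residuals correct the estimate. That correction has no guarantee, and in the reported stress test it costs more than using no model. We study the question this leaves open:

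> How many executions does an estimate need if it must be exact when the model is right, and must degrade only with the residual when the model is wrong?

There is a natural benchmark. Put $\mu_a=|\delta_a|/\|\delta\|_1$. For any fixed $\theta$, drawing $a\sim\mu$ and reporting

$$g^\top\theta+\frac{\delta_a}{\mu_a}\,(y_a-\phi_a^\top\theta)$$

gives an unbiased estimate. An oracle that knows the best $\theta$ for the table at hand has variance

$$\sigma^2(y)=\min_\theta\ \operatorname{Var}_{a\sim\mu}\!\left[\frac{\delta_a}{\mu_a}(y_a-\phi_a^\top\theta)\right] \tag{2}$$

from one check, and $\sigma^2(y)/c$ from $c$ independent checks. This quantity is zero when the model holds. It never exceeds the variance of importance sampling without a model.

A real evaluator does not know $\theta$. It could interpolate $\theta$ from a basis of actions and then draw checks from $\mu$. That can multiply the variance by $q+1$, whichever basis is used (Section 4.1).

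We show that $q+c$ executions always match the oracle's $c$ checks. We find the exact minimax variance at every budget, and one random ordering attains it at all budgets together. We also give a high-probability version.

## 2 Related work and novelty boundary

COVER decides when a certificate exists and measures its noise amplification by $\|\lambda\|_1$. Dragazis et al. (2026) design data collection for many policies under a correct linear model. Sarfati & Vilfort (2026) combine diagnostic checks with an estimator and prove asymptotic optimality among linear adjustments under local misspecification. Here the table is arbitrary and the budget is finite.

The two endpoints of our theorem are classical. Carathéodory's theorem, in the cubature form of Tchakaloff (1957), matches $q$ moments with $q+1$ nonnegative weights. Sampling gives variance $\sigma^2/c$ from $c$ points and matches no moments; its Hilbert-space form is Maurey's lemma (Pisier, 1981).

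Between these endpoints, the earlier guarantees we know need an assumption, a larger budget or signed weights.

- Fitted control variates inflate the variance $\sigma^2/B$ by $(B-2)/(B-q-2)$ when features and outcomes are jointly Gaussian (Lavenberg & Welch, 1981). Our bound is no larger and holds for every table.
- Active regression (Chen & Price, 2019), followed by residual sampling, gives the right order once $B$ is a sufficiently large multiple of $q$. It does not preserve signs.
- The flight phase of the cube method gives sparse, nonnegative, unbiased and exactly balanced weights (Deville & Tillé, 2004). Its residual variance formulas are approximations (Deville & Tillé, 2005).
- Sub-isotropic rounding proves concentration when the constraints leave slack, with a loss depending on that slack (Bansal, 2019). The Gram–Schmidt walk design proves a ridge-type variance bound with approximate balance (Harshaw et al., 2024).

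The closest results use determinantal sampling and signed weights. Ermakov & Zolotukhin (1960) obtain exactness, unbiasedness and variance $\sigma^2$ at the smallest budget. Volume sampling gives factors of the form $1/(B-q)$ for independent equal-variance noise (Dereziński & Warmuth, 2018), or when the residual second moments are known (Guruswami & Sinop, 2012; Belhadji et al., 2020). A minimax argument applied to the latter identities leads to a signed design for a single budget. We therefore do not regard the form of the factor as the new part.

Our contribution is an explicit design that attains the exact finite-population factor on every table, with sign-preserving weights and nested supports, together with the matching lower bound.

Several proof ideas are borrowed. Deleting one action at a time follows reverse iterative volume sampling (Dereziński & Warmuth, 2018). Our fixed-point argument is modeled on the contraction for Lewis weights (Cohen & Peng, 2015). The tail bound uses the Gaussian projection of Rothvoss (2017) and the face-dimension identity of Meyer & Woodroofe (2000).

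## 3 The safeguarded evaluation contract

The contrast, the features and the downstream stack are fixed. The table $y$ is fixed before the evaluator draws its random numbers, and it may be chosen with full knowledge of the algorithm. Each execution costs one unit. All expectations are over the evaluator's randomness unless stated otherwise. Proofs are in Appendix A.

### 3.1 Matching the oracle without knowing its coefficients

For $N\ge q+2$ and $q<B\le N$, define

$$\boxed{\Gamma(N,q,B)=\frac{N-B}{(N-q-1)(B-q)}\ \le\ \frac1{B-q}.} \tag{3}$$

If $N\le q+1$, a budget of $q+1$ already covers every action.

**Theorem 1 (Check-action law).** *Let $N\ge q+2$. From $\delta$ and $\phi$ alone, one can draw an ordering of the actions and vectors $\lambda^{(q+1)},\dots,\lambda^{(N)}$, with $\lambda^{(B)}$ supported on the first $B$ actions, such that for every $B$:*

1. *$\lambda^{(B)}$ always satisfies the certificate equation (1).*
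2. *Always, $\lambda^{(B)}_a\delta_a\ge0$ for all $a$, and $\|\lambda^{(B)}\|_1=\|\delta\|_1$.*
3. *$\mathbb E\lambda^{(B)}=\delta$.*
4. *For every $y\in\mathbb R^N$ and $\epsilon>0$, the estimate $\widehat\Delta_B=\lambda^{(B)\top}y$ satisfies*

$$\mathbb E(\widehat\Delta_B-\Delta)^2\le\Gamma(N,q,B)\,\sigma^2(y), \tag{4}$$

$$\Pr\Big[\max_{B'\ge B}|\widehat\Delta_{B'}-\Delta|\ge\epsilon\Big]\le\frac{\Gamma(N,q,B)\,\sigma^2(y)}{\epsilon^2}. \tag{5}$$

For two routers, property 2 bounds COVER's amplification measure by $\|\delta\|_1\le2$, however ill-conditioned the features are. Equation 5 allows the evaluator to stop at any time after $B$ executions, by any rule.

For a small example, take $\delta=(1/3,1/3,1/3)$ and one feature with values $(-1,0,1)$. The design uses weights $(0,1,0)$ with probability $1/3$, and $(1/2,0,1/2)$ otherwise. Both choices are exact on every affine table. On the misspecified table $(0,1,0)$, either choice alone is wrong. The random choice has the correct mean $1/3$ and variance $2/9=\sigma^2$.

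Theorem 1 follows from a statement about probability vectors. We write $w\cdot z=\sum_aw_az_a$, and squares of vectors are coordinatewise.

**Theorem 2 (Carathéodory with sampling variance).** *Let $\mu$ be a probability vector on $N$ points. Let $V\subseteq\mathbb R^N$ be a subspace that contains the constants, with $\dim V\le q+1<N$. There is a martingale of probability vectors*

$$\mu=w^{(N)},\ w^{(N-1)},\ \dots,\ w^{(q+1)}$$

*with decreasing supports, such that $|\operatorname{supp}w^{(B)}|\le B$ and $w^{(B)}\cdot v=\mu\cdot v$ for every $v\in V$. For every $z\in\mathbb R^N$,*

$$\mathbb E\big(w^{(B)}\cdot z-\mu\cdot z\big)^2\le\Gamma(N,q,B)\ \min_{v\in V}\ \mu\cdot(z-v)^2. \tag{6}$$

When $q=0$ and $\mu$ is uniform, the right side is exactly the variance of simple random sampling without replacement. In general, $\Gamma$ is the factor for sampling $B-q$ out of $N-q$ points. Imposing $q$ arbitrary moment constraints thus costs no more than setting aside $q$ points.

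**Algorithm 1: Safeguarded evaluation with budget $B$**

1. Let $V$ be spanned by the constant vector and the $q$ coordinates of $(\delta_a/\mu_a)\phi_a$. Set $w=\mu$.
2. While $w$ has more than $B$ nonzero entries, work on its support and do the following.
   - Put $D=\operatorname{diag}(w)$. Let the columns of $Q$ be an orthonormal basis of $(D^{1/2}V)^\perp$. Write $b_a^\top$ for the rows of $Q$, and let $I=\{a:b_a\ne0\}$.
   - Solve, by fixed-point iteration,
   $$p_a=b_a^\top Ab_a\quad(a\in I),\qquad A=\Big(\sum_{a\in I}\frac{w_a}{p_a}b_ab_a^\top\Big)^{-1/2}. \tag{7}$$
   - For $a\in I$, put $d^a=-(\sqrt{w_a}/p_a)\,D^{1/2}QAb_a$. Let $t_a$ be the largest $t$ with $w+td^a\ge0$.
   - Draw $a\in I$ with probability proportional to $p_a/t_a$. Replace $w$ by $w+t_ad^a$.
3. Execute the support of $w$ and report $\sum_aw_a(\delta_a/\mu_a)y_a$.

There are at most $N-B$ deletion steps. Each iteration of (7) halves its error on a logarithmic scale. Stopping the iteration early affects only the variance constant: properties 1–3 remain exact.

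### 3.2 Optimality and the limit of contrast-first savings

An *evaluator with budget $B$* is any randomized procedure that executes at most $B$ actions and returns a number. It may be adaptive, nonlinear and biased. Say that it has *ratio $R$* if its mean squared error is at most $R\sigma^2(y)$ for all $y\in[-1,1]^N$. Let $R^\star(\delta,\phi,B)$ be the infimum of achievable ratios.

**Theorem 3 (Exact minimax ratio).** *Fix $N\ge q+2$, and take suprema over contrasts with $N$ nonzero entries and feature maps into $\mathbb R^q$.*

*(a) For $q<B\le N$,*

$$\sup_{\delta,\phi}R^\star(\delta,\phi,B)=\Gamma(N,q,B).$$

*For $B\le q$ the supremum is infinite. If $q\ge2$ and $N-q$ is even, both statements hold with $\delta$ restricted to differences of two policies.*

*(b) Suppose $q\ge1$ and $N\ge q+3$. Restrict to instances that have a certificate supported on a single action. The supremum is still at least $\Gamma(N-1,q,B)$ for $q<B<N$, and it is infinite for $B\le q$.*

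Part (b) concerns COVER's minimum identifying support $\kappa$. Even $\kappa=1$ gives essentially no worst-case saving once the error must scale with the residual. The reason is that a short certificate may rest on an action of very small weight, whose outcome can violate the model at negligible residual cost. Particular instances can still be cheaper than the worst case.

### 3.3 High confidence at the same additive cost

Repeating Theorem 1 and taking a median would pay for the features once per repetition. A different design pays for them once in total.

**Theorem 4 (Bernstein safeguard).** *For every integer $c\ge1$, one can draw from $\delta$ and $\phi$ alone a vector $\lambda$ with at most $q+c$ nonzero entries that has properties 1 and 2 of Theorem 1 and the following guarantee. Fix any table $y$, any $\theta$ and any $\alpha\in(0,1)$, and put*

$$s^2=\sum_a\mu_a(y_a-\phi_a^\top\theta)^2,\qquad M=\max_a|y_a-\phi_a^\top\theta|.$$

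*With probability at least $1-\alpha$,*

$$|\lambda^\top y-\Delta|\le\|\delta\|_1\left(16\,s\sqrt{\frac{\log(4/\alpha)}c}+128\,M\,\frac{\log(4/\alpha)}c\right). \tag{8}$$

The design does not use $\theta$, so (8) holds for the best $\theta$. Taking $\theta=0$ gives an error bar that is valid for every table in $[0,1]^N$. This design need not be exactly unbiased, and its constants are not optimized.

## 4 Consequences

### 4.1 Why the support and the checks are chosen together

Suppose $m=q+2$ is even and $\delta=\mu$ is uniform on $m$ equal groups of actions. Let $e$ equal $+1$ on half of the groups and $-1$ on the rest. Choose features so that $V$ consists of the group-constant vectors orthogonal to $e$. The table $y=e$ has $\sigma^2=1$.

Any interpolation basis for $V$ meets $m-1$ groups. On the omitted group, the interpolant has a residual of magnitude $m$. Correcting it with $c$ independent checks from $\mu$ gives variance $(m-1)/c=(q+1)/c$. Algorithm 1 has variance at most $1/c$ and uses one fewer execution.

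Table 1 evaluates the law at the dimensions reported for COVER. These entries are values of (3), not new experiments.

**Table 1:** Guaranteed variance, as a multiple of $\sigma^2$.

| Setting | $N$ | $q$ | $B$ | $\Gamma$ |
|---|---|---|---|---|
| MMLU-Pro configurations | 12 | 5 | 7 | $5/12$ |
| MMLU-Pro, four checks | 12 | 5 | 9 | $1/8$ |
| MuSiQue teams | 15 | 8 | 11 | $2/9$ |
| Second-order coalitions | 220 | 66 | 76 | $8/85$ |

### 4.2 Budgets below the number of features

If exactness is relaxed, the effective dimension replaces $q$. Let $\nu_j$ be the eigenvalues of the covariance of $(\delta_a/\mu_a)\phi_a$ under $\mu$.

**Corollary 1 (Ridge oracle).** *Let $\gamma>0$, put $d=\lceil\sum_j\nu_j/(\nu_j+\gamma)\rceil$, and let $B>d$. There is a random $B$-sparse vector $\lambda$ with properties 2 and 3 of Theorem 1 such that, for every $y$,*

$$\operatorname{Var}(\lambda^\top y)\le\frac1{B-d}\min_\theta\left\{\operatorname{Var}_{a\sim\mu}\!\left[\frac{\delta_a}{\mu_a}(y_a-\phi_a^\top\theta)\right]+\gamma\|\theta\|^2\right\}.$$

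### 4.3 Fixed supports and convex kernel quadrature

**Corollary 2 (Spectral bound with convex weights).** *Let $X$ be a square-integrable random element of a separable Hilbert space, with covariance eigenvalues $\nu_1\ge\nu_2\ge\cdots$. For $0\le q<B$ and $\eta>0$, there are points $x_1,\dots,x_B$ in its support and convex weights $w_i$ such that*

$$\Big\|\sum_iw_ix_i-\mathbb EX\Big\|^2\le\frac1{B-q}\sum_{j>q}\nu_j+\eta .$$

*If the support is finite, one may take $\eta=0$.*

For routing, let $X$ list the importance-weighted outcomes of an action $a\sim\mu$ across a calibration panel. The corollary then gives one fixed, sign-preserving support whose squared contrast error on that panel is controlled by the panel's spectral tail.

For a kernel embedding, the left side is the squared worst-case quadrature error. Hayakawa et al. (2022) bound this error, for convex weights, by a constant times $\sum_{j\ge B}\nu_j$. If $\nu_j\asymp j^{-2s}$ with $s>1/2$, their bound has order $B^{1-2s}$. Corollary 2 with $q=\lfloor B/2\rfloor$ gives order $B^{-2s}$.

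## 5 Scope and conclusion

The results assume finitely many actions, equal execution costs, one frozen contrast and outcomes that do not react to the random design. Algorithm 1 reads all $N$ feature rows. Optimality is in the worst case over instances, and it is measured against the benchmark (2).

The guarantees concern the error that is actually made. Turning them into a narrow reported interval requires a bound on the residual. We have not determined whether $q+O(c)$ executions can also produce an interval that is valid on every bounded table and has width of order $\sigma/\sqrt c+1/c$ without knowledge of $\sigma$.

Within this scope, the cost of safeguarding is settled. An evaluator can keep exactness under the model, unbiasedness outside it, and the stability of exhaustive evaluation. It pays one execution per feature, and every further execution is worth at least one oracle check.

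## A Formal safeguard details

### A.1 Deleting one action

**Lemma 1 (One deletion).** *Let $w$ be a strictly positive probability vector on $m$ points. Let $V\subseteq\mathbb R^m$ contain the constants and have codimension $k\ge1$. There is a random probability vector $w'$ with at least one zero entry such that $\mathbb Ew'=w$ and $w'\cdot v=w\cdot v$ for all $v\in V$. For every $z$,*

$$\mathbb E(w'\cdot z-w\cdot z)^2\le\frac1{k^2}\min_{v\in V}w\cdot(z-v)^2. \tag{9}$$

*Proof.* Use $D$, $Q$, $b_a\in\mathbb R^k$ and $I$ from Algorithm 1. The columns of $Q$ are orthonormal and are orthogonal to $D^{1/2}\mathbf 1$. Hence

$$\sum_{a\in I}b_ab_a^\top=\mathrm{Id}_k,\qquad\sum_{a\in I}\sqrt{w_a}\,b_a=0. \tag{10}$$

*The fixed point exists.* For $p\in(0,\infty)^I$, put

$$H(p)=\sum_{a\in I}\frac{w_a}{p_a}b_ab_a^\top,\qquad T(p)_a=b_a^\top H(p)^{-1/2}b_a .$$

By (10), $H(p)$ is positive definite, so $T(p)\in(0,\infty)^I$.

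Suppose $p\le tp'$ coordinatewise. Then $H(p)\succeq H(p')/t$. Inversion reverses the positive definite order and the square root preserves it. Therefore $H(p)^{-1/2}\preceq\sqrt t\,H(p')^{-1/2}$, which gives $T(p)\le\sqrt t\,T(p')$.

Thus $T$ contracts the complete metric $\|\log p-\log p'\|_\infty$ by a factor of $1/2$. Let $p$ be its fixed point and put $A=H(p)^{-1/2}$. This solves (7).

*The trace is large.* We have

$$\operatorname{tr}A^{-1}=\operatorname{tr}\big(AH(p)\big)=\sum_{a\in I}\frac{w_a}{p_a}\,b_a^\top Ab_a=\sum_{a\in I}w_a\le1 .$$

Cauchy–Schwarz gives $\operatorname{tr}A\cdot\operatorname{tr}A^{-1}\ge k^2$. Combining this with (10),

$$\sum_{a\in I}p_a=\operatorname{tr}A\ge k^2. \tag{11}$$

*Each move deletes an action.* The vector $d^a=-(\sqrt{w_a}/p_a)D^{1/2}QAb_a$ is orthogonal to $V$, because $Q^\top D^{1/2}v=0$ for $v\in V$. Its $a$-th entry is $-w_a$. Since $w>0$, it follows that $0<t_a\le1$.

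Hence $w+t_ad^a$ is nonnegative, has a zero entry, and agrees with $w$ on $V$. In particular it sums to one. Let $w'$ equal this vector with probability $p_a/(t_aZ)$, where

$$Z=\sum_{a\in I}p_a/t_a\ \ge\ k^2$$

by (11).

*The move has mean zero.* By (10),

$$\mathbb E(w'-w)=\frac1Z\sum_{a\in I}p_ad^a=-\frac1ZD^{1/2}QA\sum_{a\in I}\sqrt{w_a}\,b_a=0 .$$

*The variance is small.* Put $\zeta=Q^\top D^{1/2}z$. The matrix $QQ^\top$ projects onto $(D^{1/2}V)^\perp$, so $\|\zeta\|^2=\min_{v\in V}w\cdot(z-v)^2$. Using $t_a\le1$,

$$\mathbb E(w'\cdot z-w\cdot z)^2=\frac1Z\sum_{a\in I}p_at_a(d^a\cdot z)^2\le\frac1Z\sum_{a\in I}\frac{w_a}{p_a}(b_a^\top A\zeta)^2=\frac{\zeta^\top AH(p)A\zeta}{Z}.$$

Finally, $AH(p)A=\mathrm{Id}_k$ and $Z\ge k^2$, which proves (9). □

**Approximate fixed points.** Suppose only that $\|\log p-\log T(p)\|_\infty\le\eta$. Use $A=H(p)^{-1/2}$, and use $T(p)$ in place of $p$ in the directions and probabilities. The deletion and mean-zero arguments are unchanged. Also $\operatorname{tr}A^{-1}\le e^\eta$ and $H(T(p))\preceq e^\eta H(p)$. So (9) holds with an extra factor $e^{2\eta}$.

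### A.2 The check-action law

**Proof of Theorem 2.** Put $r=q+1$ and $w^{(N)}=\mu$. For $m=N,\dots,r+1$, define $w^{(m-1)}$ as follows. If $w^{(m)}$ has fewer than $m$ nonzero entries, leave it unchanged. Otherwise apply Lemma 1 on its support, where the restriction of $V$ has codimension at least $m-r$. All claims except (6) follow immediately.

Fix $z$. Let $v^\star$ minimize $\mu\cdot(z-v)^2$ over $V$, and put

$$e=z-v^\star,\qquad S=\mu\cdot e^2,\qquad X_m=\mathbb E(w^{(m)}\cdot e)^2 .$$

Since $V$ contains the constants, $\mu\cdot e=0$. Therefore $w^{(m)}\cdot z-\mu\cdot z=w^{(m)}\cdot e$, and $X_N=0$.

For any probability vector $w$, the choice $v=v^\star+(w\cdot e)\mathbf 1$ shows that

$$\min_{v\in V}w\cdot(z-v)^2\le w\cdot e^2-(w\cdot e)^2 .$$

At $w=w^{(m)}$, the right side has expectation $S-X_m$, because $\mathbb Ew^{(m)}=\mu$. Martingale increments are orthogonal, so Lemma 1 gives

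$$X_{m-1}\le X_m+\frac{S-X_m}{(m-r)^2}.$$

Equivalently, $S-X_{m-1}\ge\big(1-(m-r)^{-2}\big)(S-X_m)$. The factors are nonnegative and their product telescopes:

$$S-X_B\ \ge\ S\prod_{j=B-r+1}^{N-r}\frac{(j-1)(j+1)}{j^2}=S\,\frac{(B-r)(N-r+1)}{(N-r)(B-r+1)} .$$

Rearranging,

$$X_B\le S\,\frac{N-B}{(N-r)(B-r+1)}=\Gamma(N,q,B)\,S. \qquad\square$$

**Proof of Theorem 1.** Apply Theorem 2 to the space $V$ in Algorithm 1, and set

$$\lambda_a^{(B)}=\frac{\delta_a}{\mu_a}\,w_a^{(B)},\qquad z_a=\frac{\delta_a}{\mu_a}\,y_a .$$

List the support of $w^{(q+1)}$ first, followed by the other actions in reverse order of deletion. Each support is then an initial segment of the required length.

Agreement on $V$ gives property 1. Property 2 follows from $|\delta_a|/\mu_a=\|\delta\|_1$. Property 3 is the martingale property.

We have $\mu\cdot z=\Delta$ and $w^{(B)}\cdot z=\widehat\Delta_B$. Minimizing over the constant term turns a second moment into a variance, so $\min_{v\in V}\mu\cdot(z-v)^2=\sigma^2(y)$. Hence (6) gives (4). Doob's maximal inequality for the martingale $\widehat\Delta_N-\Delta,\dots,\widehat\Delta_B-\Delta$ gives (5). □

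### A.3 The matching lower bound

**Lemma 2 (Gaussian tables).** *Let $Y$ be a centered Gaussian vector in $\mathbb R^N$. If an evaluator with budget $B$ has ratio $R<\infty$, then*

$$R\cdot\mathbb E\sigma^2(Y)\ \ge\ \min_{|O|\le B}\operatorname{Var}\big(\Delta(Y)\mid Y_O\big).$$

*Proof.* Consider any evaluator defined on all of $\mathbb R^N$, and fix its random numbers. Whether it executes a given sequence of actions is determined by the outcomes of those actions. So, given its transcript, $Y$ has the ordinary Gaussian conditional law given $Y_O$, where $O$ is the executed set. The conditional variance depends only on $O$. The evaluator's mean squared error on $Y$ is therefore at least the displayed minimum.

Extend the given evaluator to $\mathbb R^N$ by clipping observations to $[-1,1]$ and clipping its output to $[-\|\delta\|_1,\|\delta\|_1]$. This does not increase its error on $[-1,1]^N$. Run it on $hY$ and divide the output by $h$.

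Since $\sigma^2(hY)=h^2\sigma^2(Y)$, the event $hY\in[-1,1]^N$ contributes at most $R\,\mathbb E\sigma^2(Y)$ to the mean squared error. The complementary event contributes $O(h^{-2})e^{-\Omega(h^{-2})}$. Let $h\to0$. □

**Proof of Theorem 3.** The upper bound in (a) is Theorem 1.

For the lower bound, take $\delta=\mu$ as follows. There are $q$ *anchor* actions of total mass $\eta$, whose features are the standard basis vectors of $\mathbb R^q$. (If $q=0$, put $\eta=0$.) The remaining $n=N-q$ *ordinary* actions have mass $(1-\eta)/n$ each and zero features.

Give the anchors independent $\mathcal N(0,\tau^2)$ outcomes. Give each ordinary action the outcome $\xi_0+\xi_a$, where $\xi_0\sim\mathcal N(0,\tau^2)$ and $\xi_a\sim\mathcal N(0,1)$. All of these variables are independent.

The best fit in $V$ matches the anchors exactly and equals the ordinary actions' average elsewhere. Hence

$$\mathbb E\sigma^2(Y)=(1-\eta)\frac{n-1}{n},$$

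whatever the value of $\tau$.

If $O$ misses an anchor, or contains no ordinary action, then $\operatorname{Var}(\Delta\mid Y_O)\to\infty$ as $\tau\to\infty$. When $B\le q$ this covers every $O$, so Lemma 2 excludes every finite ratio.

Otherwise $O$ contains all anchors and $j$ ordinary actions, with $1\le j\le B-q$. The conditional variance of $\xi_0$ tends to $1/j$. Therefore

$$\operatorname{Var}(\Delta\mid Y_O)\longrightarrow\frac{(1-\eta)^2}{n^2}\left[\frac{(n-j)^2}{j}+(n-j)\right]=(1-\eta)^2\,\frac{n-j}{nj}.$$

This is smallest at $j=B-q$. There are finitely many sets $O$, so Lemma 2 gives

$$R^\star\ge(1-\eta)\frac{n-(B-q)}{(n-1)(B-q)}=(1-\eta)\,\Gamma(N,q,B).$$

Let $\eta\to0$.

Multiplying $\delta_a$, $\phi_a$ and $y_a$ by the same sign, chosen separately for each $a$, changes neither $\Delta$ nor $\sigma^2$. If $n$ is even and $q\ge2$, we can choose these signs and the anchor masses so that $\sum_a\delta_a=0$. A vector with zero sum and $\|\delta\|_1=1$ is a difference of two policies. This completes (a).

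For (b), build the instance above on $N-1$ actions, with $\delta=\mu$, and let $g$ be its target feature vector. Scale its weights by $1-\beta$. Add an action $*$ with weight $\beta$ and feature vector $g$. The target feature vector is still $g$, so $*$ alone supports a certificate.

Use the same Gaussian table with $Y_*=0$. Executing $*$ reveals nothing, so all conditional variances are multiplied by $(1-\beta)^2$.

Extend the former best fit to $*$. Its value $v_*$ there is a linear function of the table and does not depend on $\beta$. Thus $\mathbb E\sigma^2$ increases by at most $\beta\,\mathbb Ev_*^2$. Apply Lemma 2, and let $\beta\to0$, then $\tau\to\infty$, and then $\eta\to0$. □

### A.4 Bernstein tails

**Proof of Theorem 4.** Keep the space $V$ from Algorithm 1. For a probability vector $w$, define

$$E_w=\Big\{u\in\mathbb R^{\operatorname{supp}w}:\ \sum_a\sqrt{w_a}\,u_av_a=0\ \text{ for all }v\in V\Big\},\qquad J(w)=\dim E_w .$$

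The number $J(w)$ depends only on the support of $w$, and $|\operatorname{supp}w|\le J(w)+q+1$.

*One phase.* Fix $t>0$. Let $K=\{u\in E_w:|u_a|\le\sqrt{w_a}\text{ for all }a\}$, and let $\Pi_K$ be Euclidean projection onto $K$. Draw a standard Gaussian vector $G$ in $E_w$, and put

$$u=\Pi_K(\sqrt t\,G),\qquad w'_a=w_a+\sqrt{w_a}\,u_a .$$

Then $w'$ is a probability vector that agrees with $w$ on $V$. The polytope $K$ is symmetric, so $u$ and $-u$ have the same law. Also $\|u\|\le1$.

Projection is $1$-Lipschitz. A centered $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^F\le e^{L^2/2}$. Hence, for every $x\in\mathbb R^N$,

$$\mathbb E\,e^{w'\cdot x}\le\exp\!\big(w\cdot(x+\tfrac t2x^2)\big). \tag{12}$$

*The support shrinks.* Let $E^-$ consist of the vectors in $E_w$ that vanish wherever $u_a=-\sqrt{w_a}$. Define $E^+$ in the same way using $u_a=+\sqrt{w_a}$. Then $J(w')=\dim E^-$, and $\dim E^+$ has the same law by symmetry.

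The smallest face of $K$ containing $u$ has dimension $f=\dim(E^-\cap E^+)$. Since $\dim E^-+\dim E^+\le J(w)+f$,

$$\mathbb EJ(w')\le\tfrac12\big(J(w)+\mathbb Ef\big).$$

Projection onto a polytope is piecewise affine. Almost everywhere, its derivative is the orthogonal projector onto the direction space of that smallest face, so its divergence is $f$. Gaussian integration by parts gives

$$\sqrt t\ \mathbb Ef=\mathbb E\langle G,u\rangle\le\mathbb E\|G\|\le\sqrt{J(w)} .$$

Using $\sqrt{J/t}\le(J+1/t)/2$, we obtain

$$\mathbb EJ(w')\le\frac34J(w)+\frac1{4t}. \tag{13}$$

*The schedule.* Choose $L$ with $(3/4)^{L+1}N\le c/16$. Starting from $\mu$, run phases with

$$t_i=\frac4c\Big(\frac78\Big)^i,\qquad i=L,L-1,\dots,0,$$

in that order. Call the result $W$. By (13),

$$\mathbb EJ(W)\le\frac c{16}+\frac c{16}\sum_{i\ge0}\Big(\frac67\Big)^i=\frac c2 .$$

So the event $\mathcal G=\{J(W)\le c-1\}$ has probability at least $1/2$. On $\mathcal G$, the support of $W$ has size at most $q+c$.

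*Concentration.* Put $\tau=32/c$, so that $\sum_it_i\le\tau$. Fix $e\in\mathbb R^N$ and a real number $h$ with $2\tau|h|\,\|e\|_\infty\le1$. Define

$$x_0=he,\qquad x_{i+1}=x_i+\tfrac{t_i}2x_i^2 .$$

By induction, coordinatewise,

$$0\le x_i-x_0\le2x_0^2\sum_{l<i}t_l\le|x_0| .$$

Indeed, these inequalities give $|x_i|\le2|x_0|$, so the next increment is at most $2t_ix_0^2$.

Apply (12) to the last phase, then to the one before it, and so on. This yields $\mathbb Ee^{W\cdot x_0}\le e^{\mu\cdot x_{L+1}}$, and therefore

$$\mathbb E\exp\big(h(W-\mu)\cdot e\big)\le\exp\big(2\tau h^2\,\mu\cdot e^2\big).$$

For $e\ne0$ and $\ell>0$, apply Markov's inequality with

$$\pm h=\min\left\{\sqrt{\frac{\ell}{2\tau\,\mu\cdot e^2}},\ \frac1{2\tau\|e\|_\infty}\right\}.$$

The result is

$$\Pr\Big[\,|(W-\mu)\cdot e|>\sqrt{8\tau\ell\,\mu\cdot e^2}+4\tau\ell\|e\|_\infty\Big]\le2\exp(-\ell). \tag{14}$$

This is trivial when $e=0$.

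*The design.* Repeat the construction until $\mathcal G$ occurs. This uses no executions, and it at most doubles the probability in (14). Put $\lambda_a=(\delta_a/\mu_a)W_a$. Properties 1 and 2 follow as in Theorem 1.

For $e_a=(\delta_a/\mu_a)(y_a-\phi_a^\top\theta)$, agreement on $V$ gives $\lambda^\top y-\Delta=(W-\mu)\cdot e$. Moreover, $\mu\cdot e^2=\|\delta\|_1^2s^2$ and $\|e\|_\infty=\|\delta\|_1M$. Taking $\ell=\log(4/\alpha)$ proves (8). □

### A.5 Proofs of the corollaries

**Proof of Corollary 1.** If $B\ge N$, take $\lambda=\delta$. Otherwise work in the mean-zero subspace of $L^2(\mu)$. Let $z$ be the centered version of $(\delta_a/\mu_a)y_a$. Let $\Psi\theta$ be the centered version of $(\delta_a/\mu_a)\phi_a^\top\theta$. The minimum in the statement equals

$$\langle z,(\mathrm{Id}-H)z\rangle,\qquad H=\Psi(\Psi^*\Psi+\gamma\,\mathrm{Id})^{-1}\Psi^* .$$

The eigenvalues of $H$ lie in $[0,1]$ and sum to at most $d$. Every such vector is a convex combination of $0/1$ vectors with at most $d$ ones. Hence $H=\mathbb EP$ for a random orthogonal projector $P$ of rank at most $d$.

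Draw $P$. Apply Theorem 2 with $d$ in place of $q$, and with $V$ spanned by the constants and the range of $P$. Define $\lambda$ as in Theorem 1. Given $P$, the estimate is unbiased and has variance at most $\langle z,(\mathrm{Id}-P)z\rangle/(B-d)$. Average over $P$. □

**Proof of Corollary 2.** Let $z_j$ be the $j$-th coordinate of $X-\mathbb EX$ in an eigenbasis of the covariance. Let $V$ be spanned by $1,z_1,\dots,z_q$.

Suppose first that the support is finite. If it has at most $B$ points, there is nothing to prove. Otherwise apply Theorem 2. The first $q$ coordinates are matched exactly, and each coordinate $j>q$ has mean squared error at most $\nu_j/(B-q)$. Sum over $j$, and choose a realization whose error is at most the average.

In general, draw $N>B$ independent copies of $X$, and apply Theorem 2 to their empirical distribution with the same functions $z_j$. The expected squared distance from the weighted mean to the empirical mean is at most $\sum_{j>q}\nu_j/(B-q)$.

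The weighted mean is conditionally unbiased for the empirical mean. Passing from the empirical mean to $\mathbb EX$ therefore adds exactly $\sum_j\nu_j/N$ to the expected squared error. This is below $\eta$ for large $N$. □
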